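# PAC Learning Depth-3 Threshold Circuits of Constant Top and Bottom Fanin in Sub-Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational approximation gives distribution-free learning algorithms for functions of a few polynomial threshold functions (PTFs), but only when the weights are moderate. For unrestricted weights, a sub-exponential-time algorithm was recently found in degree 1. To our knowledge, no $2^{o(n)}$-time algorithm was known in any higher degree, even for the AND of two quadratic PTFs.

We show that for all constants $K\ge2$ and $k\ge1$, every Boolean function of $K$ PTFs of degree $k$ over $\{0,1\}^n$, with arbitrary real weights, can be PAC learned from noise-free examples under any distribution in time $2^{\widetilde O(n^{1-1/(kK+1)})}$. These functions are the depth-3 circuits of top fanin $K$ and bottom fanin $k$ whose middle gates are arbitrary threshold gates. The time remains sub-exponential if the top gate also reads $n^{\epsilon_0}$ polynomial-size CNF or DNF formulae, for any constant $\epsilon_0<\frac12$. The proof uses Diophantine approximation to show that on every sample of size at most $2^n$, some low-degree polynomial puts most of its mass on points where it has the correct sign.

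**Keywords:** PAC Learning, Threshold Circuits, Polynomial Threshold Functions, Diophantine Approximation

## 1. Introduction

Klivans and Servedio (2004) learn polynomial-size DNF formulae under any distribution by showing that each has a PTF of degree $\widetilde O(n^{1/3})$. To add a gate on top of several PTFs, the standard tool is the rational approximation of Beigel et al. (1995). Klivans et al. (2004) use it to learn functions of a few halfspaces. Ding et al. (2017) use it to learn depth-3 $AC^0$ circuits of top fanin $L$ in time $2^{\widetilde O(L\sqrt n)}$.

The cost of this tool depends on the weights. For constantly many constant-degree PTFs of integer weight $W$, it gives degree $O(\log W)$, which says nothing once $W\ge2^n$. Ding et al. (2017, footnote 4) point out that large weights are what prevent them from combining the PTFs of Klivans and Servedio. In general, large weights cannot be avoided, since a PTF of degree $k$ may need weight $n^{\Omega(n^k)}$ (Podolskii, 2009). Nor can the combined function always be written as one low-degree PTF: an AND of two halfspaces may need degree $\Omega(n)$ (Sherstov, 2013).

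Alman et al. (2026) recently overcame this obstacle for halfspaces. They learn any function of $K$ halfspaces in $\mathbb R^n$ in time $2^{\sqrt n(\log n)^{O(K)}}$ (see also arXiv:2612.42369 for the agnostic setting). A PTF of degree $k$ is a halfspace in about $n^k$ dimensions, so for constant $K$ their bound becomes $2^{\widetilde O(n^{k/2})}$. Already for $k=2$ this is no better than memorizing the truth table. Other recent algorithms assume a margin (Patel and Vempala, 2026) or Gaussian examples (Diakonikolas et al., 2026).

This leaves the question of whether a function of a few low-degree PTFs can be PAC learned in sub-exponential time, with no assumption on the weights or the distribution.

### 1.1. Our Results

We answer this question for every constant degree and every constant number of PTFs.

**Theorem 1 (Main Result.)** *Fix integers $K\ge2$ and $k\ge1$. The class of all Boolean functions of $K$ PTFs of degree at most $k$ over $\{0,1\}^n$, with arbitrary real weights, can be PAC learned to accuracy and confidence $(\epsilon,\delta)$ in time*
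$$2^{O(n^{1-1/(kK+1)}\log^3 n)}\cdot \mathrm{poly}(1/\epsilon,\log(1/\delta)).$$

For example, the AND of two quadratic PTFs is learnable in time $2^{\widetilde O(n^{4/5})}$. For $k=1$ the algorithm of Alman et al. (2026) is faster, so the new cases are those with $k\ge2$.

The proof is compatible with the rational functions of Ding et al. (2017), which gives a class containing both theirs and ours.

**Theorem 2** *Fix $K\ge2$, $k\ge1$, $\epsilon_0<\frac12$ and a polynomial size bound. The class of all Boolean functions of $K$ PTFs of degree at most $k$ and $L\le n^{\epsilon_0}$ CNF or DNF formulae of that size over $\{0,1\}^n$ can be PAC learned in time $2^{\widetilde O(n^{1-1/(kK+1)}+L\sqrt n)}\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

**Our Techniques.** Let $f=g(\mathsf{Sign}(p_1),\dots,\mathsf{Sign}(p_K))$, with values in $\{\pm1\}$. We show that on every sample $X$ there is a low-degree polynomial $P$ that is close in $\ell_1$ to $f\cdot\nu$, for some probability distribution $\nu$ on $X$. The construction has two steps.

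First, the values $|p_i(x)|$ may range over about $n^k$ orders of magnitude. We find a low-degree polynomial $u$ that vanishes *exactly* on the sample outside a window of $S$ orders of magnitude, where $S$ is only moderately larger than $n$. The idea is to multiply a rescaling of $p_i$ by a polynomial so that the product has nearly integer coefficients. After rounding, the product takes integer values, so it is zero wherever it is small. Frank and Tardos (1987) round linear forms in this way using scalar multipliers. Polynomial multipliers are what shrink the window.

Second, $S$ still exceeds $n$, so rational approximation remains too expensive. We instead use the products $u^2p_1^{\alpha_1}\cdots p_K^{\alpha_K}$. The sign of such a product depends only on $\alpha\bmod2$, and its normalized absolute value is a Gibbs distribution with parameter $\alpha$. This distribution changes especially slowly when $\alpha$ moves along a ray from the origin, and a random ray passes close to integer points of every parity. We thus obtain $2^K$ products with exponents $O(S^{K/(K+1)})$ that have almost the same absolute value and realize all parities of the $K$ signs. The Fourier expansion of $g$ combines them into $P$.

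The distribution $\nu$ might sit on very few examples. The learner prevents this by removing outliers, as in Blum et al. (1998) and Dunagan and Vempala (2004). It then finds a weak hypothesis by linear programming and boosts it.

### 1.2. Organization

Section 2 fixes notation. Section 3 constructs the polynomial $P$. Section 4 gives the learning algorithm and completes the proofs of Theorems 1 and 2.

## 2. Preliminaries

Throughout, $K$ and $k$ are constants, $O(\cdot)$ may depend on them, and $n$ is sufficiently large.

### 2.1. Basic Notions

Let $\mathsf{Sign}(y)=1$ if $y>0$, and $\mathsf{Sign}(y)=-1$ otherwise. A PTF of degree $k$ is a function $\mathsf{Sign}(p(x))$, where $p$ is a real polynomial of degree at most $k$. The monomials are the functions $x_I=\prod_{i\in I}x_i$ on $\{0,1\}^n$. At most $(n+1)^r$ of them have degree at most $r$.

For $X\subseteq\{0,1\}^n$, let $V_r(X)$ be the space of functions on $X$ given by polynomials of degree at most $r$, and let $h_r(X)$ be its dimension. For a function $q$ with no zero on a nonempty set $X$, its *spread* is
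$$\mathrm{spr}_X(q)=\ln\frac{\max_{x\in X}|q(x)|}{\min_{x\in X}|q(x)|}.$$
Sizes of multisets, and sums over them, count multiplicities.

### 2.2. PAC Learning

In the model of Valiant (1984), the learner receives independent examples $(x,f(x))$, with $x$ drawn from an unknown and arbitrary distribution. With probability at least $1-\delta$ it must output a hypothesis of error at most $\epsilon$ under that distribution. The hypothesis need not belong to the class, but it must be evaluable within the stated running time.

We use boosting in the following form (Schapire, 1990; Freund, 1995). Suppose that under every distribution, an algorithm with running time $t$ achieves error at most $\frac12-\gamma$ with probability at least $\frac23$. Then the class is PAC learnable in time $\mathrm{poly}(t,1/\gamma,1/\epsilon,\log(1/\delta))$.

### 2.3. Threshold Circuits

In our circuits, each bottom gate is any function of at most $k$ variables, each of the $K$ middle gates is a linear threshold gate with real weights, and the top gate is any $g:\{\pm1\}^K\to\{\pm1\}$. They compute exactly the functions
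$$f(x)=g(s_1(x),\dots,s_K(x)),\qquad s_i=\mathsf{Sign}(p_i),\quad \deg p_i\le k. \tag{1}$$

We need only a crude form of the classical bound on weights.

**Claim 1** *Each $p_i$ can be chosen to have no zero and to have spread at most $n^{k+1}$ on $\{0,1\}^n$.*

**Proof** Let $N\le(n+1)^k$ be the number of monomials of degree at most $k$. After subtracting a small constant from $p_i$ and rescaling, its coefficients satisfy the linear system $s_i(x)p_i(x)\ge1$, $x\in\{0,1\}^n$. This system has entries in $\{0,\pm1\}$ and rank $N$, so its feasible region has a vertex. By Cramer's rule the coordinates of a vertex have absolute value at most $N!$. For that choice, $1\le|p_i(x)|\le N\cdot N!$. ∎

## 3. Polynomial Representation on a Sample

The following notion takes the place of PTF degree.

**Definition 3** *A function $f:\{0,1\}^n\to\{\pm1\}$ has* sample degree *at most $d$ if, for every nonempty multiset $X$ of at most $2^n$ points, there is a polynomial $P$ of degree at most $d$, not identically zero on $X$, with*
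$$\sum_{x\in X}f(x)P(x)\ \ge\ \frac12\sum_{x\in X}|P(x)|.$$

Sections 3.1 and 3.2 carry out the two steps described in the introduction. Section 3.3 combines them to bound the sample degree.

### 3.1. Restricting the Magnitudes

We first recall a standard bound on the growth of $h_r(X)$.

**Claim 2** *For every $X\subseteq\{0,1\}^n$ and $1\le r\le n$, we have $h_{r+k}(X)\le(2n/r)^k\,h_r(X)$.*

**Proof** Order the monomials by degree, breaking ties lexicographically. Call a monomial *standard* if on $X$ it is not a linear combination of earlier ones. The standard monomials of degree at most $j$ form a basis of $V_j(X)$.

If $x_{I'}$ precedes $x_I$ and $i\notin I$, then $x_{I'\cup\{i\}}$ precedes $x_{I\cup\{i\}}$. Hence every multiple of a nonstandard monomial is nonstandard. Let $a_j$ count the standard monomials of degree $j$. Each of them has $j$ standard divisors of degree $j-1$, so $ja_j\le na_{j-1}$. Therefore $h_j(X)\le(1+n/j)h_{j-1}(X)$. Apply this for $j=r+1,\dots,r+k$. ∎

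Fix $1\le r\le n$ and put
$$\Delta=(2n/r)^k,\quad N_r=(n+1)^{r+k},\quad Q=\lceil(4N_r)^{2\Delta}\rceil,\quad H=N_rQ,\quad G=\ln(2H).$$
Note that
$$G=O\big(r\,(n/r)^k\log n\big). \tag{2}$$

**Claim 3** *Let $X\subseteq\{0,1\}^n$ be nonempty, let $p$ have degree at most $k$ and no zero on $X$, and let $\tau>0$. There is a polynomial $u$ of degree at most $r+k$ such that $X_u=\{x\in X:u(x)\ne0\}$ is nonempty and:*

1. *either $|p|<\tau$ on all of $X_u$, or $|p|>\tau e^{-G}$ on all of $X_u$;*
2. *$\mathrm{spr}_Y(u)\le G+\mathrm{spr}_Y(p)$ for every nonempty $Y\subseteq X_u$.*

**Proof** Let $X^+=\{x\in X:|p(x)|\ge\tau\}$, and write $m_0=h_r(X)$, $m_1=h_r(X^+)$ and $m=h_{r+k}(X)$. All three numbers are at most $N_r$. The two cases below are the pigeonhole arguments of Siegel and of Dirichlet.

*Case 1: $m_1\le m_0/2$.* Choose $m_0$ monomials of degree at most $r$ that form a basis of $V_r(X)$. Choose $m_1$ points of $X^+$ whose values determine the elements of $V_r(X^+)$.

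There are $Q^{m_0}$ combinations of the chosen monomials with coefficients in $\{0,\dots,Q-1\}$. At the chosen points they give at most $(m_0Q)^{m_1}<Q^{m_0}$ value vectors, because $Q>m_0$. So two combinations agree on all of $X^+$. Let $u$ be their difference.

Then $u$ vanishes on $X^+$ but not on all of $X$, which gives the first alternative of part 1. It takes integer values, and $1\le|u|\le H$ on $X_u$, which gives part 2.

*Case 2: $m_1>m_0/2$.* By Claim 2, $m_1>m/(2\Delta)$, and so $Q^{m_1}>(4m)^m$. Choose $m_1$ monomials of degree at most $r$ that form a basis of $V_r(X^+)$. Choose $m$ monomials of degree at most $r+k$ that form a basis of $V_{r+k}(X)$.

For each combination $A$ of the first basis with coefficients in $\{0,\dots,Q-1\}$, expand the function $pA/\tau$ on $X$ in the second basis, and reduce the coefficients modulo 1. Divide $[0,1)^m$ into $(4m)^m$ boxes of side $1/(4m)$. Two combinations land in the same box. From now on, let $A$ denote their difference.

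The polynomial $A$ takes integer values, satisfies $|A|\le H$, and is nonzero somewhere on $X^+$. Every coefficient of $pA/\tau$ is within $1/(4m)$ of an integer. Rounding these coefficients gives an integer-valued polynomial $u$ of degree at most $r+k$ with
$$|u(x)-p(x)A(x)/\tau|\le\tfrac14\qquad\text{for all }x\in X. \tag{3}$$

At a point of $X^+$ where $A\neq0$ we have $|pA/\tau|\ge1$, so $X_u$ is nonempty. If $|p(x)|\le\tau e^{-G}=\tau/(2H)$, then (3) gives $|u(x)|\le\frac34$, and hence $u(x)=0$. This is the second alternative of part 1.

On $X_u$ we have $|u|\ge1$. There (3) gives $\frac34|u|\le|pA/\tau|\le\frac54|u|$, and in particular $1\le|A|\le H$. Thus $\mathrm{spr}_Y(u)\le\ln(5H/3)+\mathrm{spr}_Y(p)$, which proves part 2. ∎

**Claim 4** *Let $p_1,\dots,p_K$ be as in Claim 1, and let $X\subseteq\{0,1\}^n$ be nonempty. There is a polynomial $u$ of degree $O(r\log n)$ such that $Y=\{x\in X:u(x)\ne0\}$ is nonempty, $\mathrm{spr}_Y(p_i)\le3G$ for all $i$, and $\mathrm{spr}_Y(u)=O(G\log n)$.*

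**Proof** Start with the set $X$. Suppose some $p_i$ has spread $a>3G$ on the current set. Apply Claim 3 with $\tau$ equal to the geometric mean of the largest and smallest values of $|p_i|$ on that set, and pass to the subset where the resulting polynomial is nonzero. By part 1, the spread of $p_i$ falls to at most $a/2+G<5a/6$. No other spread increases.

By Claim 1, the process stops after $O(\log n)$ steps. Let $u$ be the product of the polynomials used. Then $Y$ is the final set, and by part 2 each factor of $u$ has spread at most $4G$ on $Y$. ∎

### 3.2. Approximation with Products of Powers

Let $Y$ be a finite nonempty multiset, and let $w:Y\to(0,\infty)$ and $v:Y\to\mathbb R^K$. For $\alpha\in\mathbb R^K$ define
$$Z(\alpha)=\sum_{x\in Y}w(x)e^{\alpha\cdot v(x)},\qquad \nu_\alpha(x)=\frac{w(x)e^{\alpha\cdot v(x)}}{Z(\alpha)},\qquad F(\alpha)=\ln Z(\alpha).$$
The function $F$ is smooth and convex, and $\nabla F(\alpha)$ is the mean of $v$ under $\nu_\alpha$.

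**Proposition 4** *For all $K\ge2$ and $\xi\in(0,1)$ there are constants $C$ and $S_0$ with the following property. Suppose that $S\ge S_0$, that $\mathrm{spr}_Y(w)+\ln|Y|\le S$, and that each coordinate of $v$ takes values in an interval of length $S$. Then there is a probability distribution $\nu$ on $Y$ such that, for every $\sigma\in\{0,1\}^K$, some integer vector $\alpha^\sigma\equiv\sigma\pmod2$ satisfies*
$$0\le\alpha^\sigma_i\le C\,S^{K/(K+1)}\ \text{ for all } i,\qquad \|\nu_{\alpha^\sigma}-\nu\|_1\le\xi .$$

To prove this, put $\eta=\xi/\sqrt{30K^3}$, define $c$ by $\eta^Kc^{(K+1)/2}=2^{K+4}$, and let
$$B=c\,S^{K/(K+1)},\qquad \rho=\eta\sqrt{B/S},\qquad J=\lfloor\eta B/\sqrt S\rfloor .$$
Since $\frac12<\frac K{K+1}<1$, for large $S$ we have
$$\rho\le1,\qquad 2KJ\le B/2,\qquad J\rho^{K-1}\ge\tfrac12\eta^KB^{(K+1)/2}S^{-K/2}=2^{K+3}. \tag{4}$$

Choose $t\in[B,2B]$ and $\theta_2,\dots,\theta_K\in[2,4]$ uniformly and independently. Let $\theta=(1,\theta_2,\dots,\theta_K)$ and $\gamma=t\theta$. Call a vector $\alpha$ *near* if $\alpha=m\theta+e$, where $|m-t|\le2J$, $e_1=0$, and $|e_i|\le\rho$ for $i\ge2$.

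The next claim exploits the convexity of $F$, in the spirit of the cooling schedules of Štefankovič et al. (2009).

**Claim 5** *With probability at least $\frac23$, every near $\alpha$ satisfies $\|\nu_\alpha-\nu_\gamma\|_1\le\xi$.*

**Proof** The relative entropy
$$\Phi(z)=\mathrm{KL}(\nu_\gamma\,\|\,\nu_{\gamma+z})=F(\gamma+z)-F(\gamma)-z\cdot\nabla F(\gamma)$$
is convex and nonnegative, and $\Phi(0)=0$. Let $z_1=2KJ\theta$, and for $i\ge2$ let $z_i$ be $K\rho$ times the $i$th unit vector. Put
$$D_i=\Phi(z_i)+\Phi(-z_i)=F(\gamma+z_i)+F(\gamma-z_i)-2F(\gamma).$$
If $\alpha$ is near, then $\alpha-\gamma=\frac1K\sum_i\lambda_iz_i$ with all $|\lambda_i|\le1$. Convexity then gives $\Phi(\alpha-\gamma)\le\sum_iD_i$.

We bound the expectation of each $D_i$. For a smooth convex function $\varphi$ of one variable,
$$\int_a^b\big(\varphi(y+h)+\varphi(y-h)-2\varphi(y)\big)\,dy\ \le\ h^2\big(\varphi'(b+h)-\varphi'(a-h)\big), \tag{5}$$
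because the integrand equals $\int_{-h}^h(h-|z|)\varphi''(y+z)\,dz$.

For $i\ge2$, fix all the random choices except $\theta_i$. Then $\gamma_i$ is uniform on an interval of length $2t\ge2B$, and the $i$th partial derivative of $F$ varies by at most $S$. By (5),
$$\mathbb E\,D_i\le\frac{K^2\rho^2S}{2B}=\frac{K^2\eta^2}2.$$

For $i=1$, fix $\theta$, and let $\varphi(y)=F(y\theta)$ and $v^*=\max_x\theta\cdot v(x)$. For $y>0$ we have $Z(y\theta)\ge e^{yv^*}\min w$, while $Z(0)\le|Y|\max w$. Hence $\varphi(y)-\varphi(0)\ge yv^*-S$, and by convexity
$$v^*-S/y\le\varphi'(y)\le v^*.$$
Apply (5) on $[B,2B]$ with $h=2KJ\le B/2$. This gives
$$\mathbb E\,D_1\le\frac{(2KJ)^2}{B}\cdot\frac{2S}{B}\le8K^2\eta^2.$$

Thus $\mathbb E\sum_iD_i\le5K^3\eta^2$. By Markov's inequality, with probability at least $\frac23$ the sum is at most $15K^3\eta^2=\xi^2/2$. Pinsker's inequality finishes the proof. ∎

**Claim 6** *With probability at least $\frac34$, every residue class in $\mathbb Z^K$ modulo 2 contains a near vector.*

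**Proof** Fix $t$ and $\sigma\in\{0,1\}^K$. Consider the $J$ smallest integers $m\ge t$ with $m\equiv\sigma_1\pmod2$. They lie in $[t,t+2J]$. Let $E_m$ be the event that $m\theta_i$ is within $\rho$ of $\sigma_i+2\mathbb Z$ for every $i\ge2$. If some $E_m$ occurs, then rounding $m\theta$ gives a near integer vector congruent to $\sigma$. Each $m\theta_i$ is uniform modulo 2, so $\Pr[E_m]=\rho^{K-1}$.

These events are almost pairwise independent. The condition on coordinate $i$ can be written $\psi(my)=1$, where $y=\theta_i/2$ is uniform modulo 1 and $\psi$ is the indicator of an arc of length $\rho$. The Fourier coefficients of $\psi$ satisfy $\hat\psi(0)=\rho$ and $|\hat\psi(j)|\le1/(\pi|j|)$ for $j\ne0$. For $m\ne m'$, let $q=\gcd(m,m')\le2J$. Then
$$\mathbb E\,\psi(my)\psi(m'y)=\sum_{j\in\mathbb Z}\hat\psi(jm'/q)\,\hat\psi(-jm/q)\le\rho^2+\frac{q^2}{3mm'}\le\rho^2+\frac{4J^2}{3B^2}\le\rho^2\Big(1+\frac2B\Big).$$

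The coordinates are independent, so $\Pr[E_m\cap E_{m'}]\le\rho^{2(K-1)}(1+2/B)^{K-1}$. By Chebyshev's inequality and (4), the probability that no $E_m$ occurs is at most
$$\frac1{J\rho^{K-1}}+\Big(1+\frac2B\Big)^{K-1}-1\ \le\ 2^{-K-2}$$
for large $S$. A union bound over $\sigma$ proves the claim. ∎

**Proof of Proposition 4** Some choice of $t$ and $\theta$ satisfies both claims. Take $\nu=\nu_\gamma$, and let $\alpha^\sigma$ be the near vectors from Claim 6. By (4), their entries lie in $[0,10B]$. ∎

### 3.3. The Sample Degree

**Theorem 5** *Every function in the class of Theorem 1 has sample degree $O(n^{1-1/(kK+1)}\log^2n)$. Every function in the class of Theorem 2 has sample degree $O(n^{1-1/(kK+1)}\log^2n+L\sqrt n\log n)$.*

**Proof** Let $f$ be as in (1), with the $p_i$ as in Claim 1. Let $X$ be a nonempty multiset of at most $2^n$ points. Apply Claim 4 to its underlying set with $r=\lceil n^{kK/(kK+1)}\rceil$, and let $Y$ be the sub-multiset of $X$ on which $u\ne0$.

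Put $w=u^2$ and $v_i=\ln|p_i|$. By Claim 4 and (2), the hypotheses of Proposition 4 hold with
$$S=O(G\log n)+n=O\big(n^{k(K+1)/(kK+1)}\log^2n\big).$$
Apply the proposition with $\xi=2^{-K}/4$. Write $g(s)=\sum_\sigma\hat g(\sigma)\prod_is_i^{\sigma_i}$, where $|\hat g(\sigma)|\le1$, and define
$$P=\sum_{\sigma\in\{0,1\}^K}\frac{\hat g(\sigma)}{Z(\alpha^\sigma)}\;u^2\prod_{i=1}^Kp_i^{\alpha^\sigma_i}. \tag{6}$$
Its degree is $O(r\log n+S^{K/(K+1)})=O(n^{kK/(kK+1)}\log^2n)$.

The polynomial $P$ vanishes on $X\setminus Y$. Since $\alpha^\sigma\equiv\sigma\pmod 2$, on $Y$ it equals
$$P(x)=\sum_\sigma\hat g(\sigma)\prod_is_i(x)^{\sigma_i}\cdot\nu_{\alpha^\sigma}(x).$$
Extending $\nu$ by zero to $X$, we obtain
$$\sum_{x\in X}|P(x)-f(x)\nu(x)|\le2^K\xi=\tfrac14 . \tag{7}$$
An error of at most $\frac13$ in (7) already gives $\sum fP\ge\frac23$ and $\sum|P|\le\frac43$. This proves the first statement.

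For the second statement, we may assume that the additional formulae $c_1,\dots,c_L$ are CNFs with values in $\{0,1\}$, by absorbing negations into the top gate. We use the rational approximation of Ding et al. (2017).

Put $\zeta=n^{-2}$. An AND of at most $n$ literals can be approximated to any inverse-polynomial error in degree $O(\sqrt n\log n)$ (Nisan and Szegedy, 1994). Summing such approximations gives a polynomial $y_j$ of that degree which is everywhere within $\zeta^2$ of the number of false clauses of $c_j$. Then $b_j=\zeta+y_j$ lies between $\zeta/2$ and $\mathrm{poly}(n)$, and $|\zeta/b_j-c_j|\le2\zeta$.

Write $f=\sum_\sigma g_\sigma(c_1,\dots,c_L)\prod_is_i^{\sigma_i}$, where each $g_\sigma$ is multilinear and bounded by 1 in absolute value on $\{0,1\}^L$. Replacing every $c_j$ by $\zeta/b_j$ changes $g_\sigma$ by at most $(1+4\zeta)^L-1=o(1)$. The result is a ratio $a_\sigma/b$, where $b=\prod_jb_j>0$ has spread $O(L\log n)$, and both $a_\sigma$ and $b$ have degree $O(L\sqrt n\log n)$.

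Now repeat the first argument with $w=u^2b$, and with the polynomial $a_\sigma$ in place of $\hat g(\sigma)$ in (6). The bound on $S$ is unchanged, the degree grows by $O(L\sqrt n\log n)$, and the error in (7) is at most $\frac14+o(1)\le\frac13$. ∎

## 4. The Learning Algorithm

We now learn any function of sample degree at most $d$. Put
$$M=(n+1)^d,\qquad T=M^{14},\qquad \beta=2M^4,$$
and assume that $d\ge1$ and $T\le2^n$. Let $\phi(x)$ be the vector of values at $x$ of all monomials of degree at most $d$. It has at most $M$ entries.

### 4.1. Sample Complexity

Let $\mathcal W$ consist of the intersections of at most $M^3+1$ sets of the form $\{q>0\}$ or $\{q\ge0\}$, where $q$ has degree at most $2d$. Let $\mathcal H$ consist of the constants $\pm1$ and the functions $\pm(2\cdot\mathbf 1_W-1)$ for $W\in\mathcal W$.

**Claim 7** *With probability at least $\frac23$ over $T$ examples, the empirical and true errors of every $h\in\mathcal H$ differ by at most $1/(64M^4)$.*

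**Proof** Polynomials of degree at most $2d$ form a space of dimension at most $M^2$. Intersecting $j$ sets from a class of VC-dimension $a$ gives VC-dimension $O(aj\log j)$ (Blumer et al., 1989). So $\mathcal H$ has VC-dimension $a'=O(M^5\log M)$. By Vapnik and Chervonenkis (1971), with probability at least $\frac23$ the largest deviation is $O(\sqrt{a'\log T/T})=O(M^{-4.5}\log M)$. ∎

### 4.2. Actual Description

**Algorithm 1: A weak learner for functions of sample degree at most $d$**

**Input:** the degree $d$ and $T$ labeled examples. **Output:** a hypothesis in $\mathcal H$.

1. Let $X$ be the multiset of sample points.
2. Compute $\Sigma=\sum_{x\in X}\phi(x)\phi(x)^\top$ and the polynomial $\ell(x)=\phi(x)^\top\Sigma^{+}\phi(x)$, where $\Sigma^+$ is the pseudoinverse. Delete from $X$ every point with $\ell(x)>\beta/T$. If the values of $\ell$ at the points just deleted sum to more than $\frac12$, repeat this step.
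3. By linear programming, find a polynomial $P$ of degree at most $d$ that maximizes $\sum_{x\in X}f(x)P(x)$ subject to $|P|\le1$ on $X$.
4. Let $U\subseteq\{0,1\}^n$ be the set of points that pass the test $\ell(x)\le\beta/T$ of every round of Step 2. Consider the sets $W=U\cap\{P>t\}$ and $W=U\cap\{-P>t\}$, where $t=0$ or $t=|P(x)|$ for some $x\in X$. Among the constants $\pm1$ and the functions $\pm(2\cdot\mathbf 1_W-1)$, output one with the fewest errors on the original sample.

**End Algorithm**

**Claim 8** *Step 2 ends within $M^3$ rounds and leaves $X$ nonempty. Afterwards, every polynomial $q$ of degree at most $d$ satisfies*
$$\max_{x\in X}|q(x)|\le\frac{2\beta}T\sum_{x\in X}|q(x)|.$$

**Proof** At the start of each round, $\sum_{x\in X}\ell(x)=\operatorname{rank}\Sigma\le M$. So a round deletes at most $MT/\beta$ points, and $M^3$ rounds delete at most $T/2$.

Let $\Sigma'$ be the matrix after a round, and let $\lambda$ be the sum of $\ell$ over the points deleted in that round. On the range of $\Sigma$,
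$$\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}=I-E,\qquad 0\preceq E\preceq I,\qquad \operatorname{tr}E=\lambda.$$

If $\lambda>\frac12$, then $\det(I-E)\le e^{-1/2}$. Hence either the rank drops, or the product of the nonzero eigenvalues is multiplied by at most $e^{-1/2}$. Up to sign, this product is a coefficient of the characteristic polynomial of an integer matrix, so it is at least 1. It is also at most $(TM)^M$. The number of such rounds is therefore at most $M(2M\ln(TM)+1)<M^3$.

In the last round $\lambda\le\frac12$, so $\Sigma\preceq2\Sigma'$. Write $q=a\cdot\phi$. For a surviving point $x$, the vector $\phi(x)$ lies in the range of $\Sigma$, and Cauchy–Schwarz gives
$$q(x)^2\le\ell(x)\,a^\top\Sigma a\le\frac{2\beta}T\sum_{y\in X}q(y)^2\le\frac{2\beta}T\max_{y\in X}|q(y)|\sum_{y\in X}|q(y)|.$$
Taking the maximum over $x$ proves the claim. ∎

**Theorem 6** *If $d\ge1$ and $(n+1)^{14d}\le2^n$, then the class of functions of sample degree at most $d$ is PAC learnable in time $n^{O(d)}\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

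**Proof** Apply Definition 3 to the multiset $X$ left by Step 2, and scale the resulting polynomial $q$ so that $\max_X|q|=1$. By Claim 8, $\sum_X|q|\ge T/(2\beta)$. Hence the polynomial found in Step 3 satisfies
$$\sum_{x\in X}f(x)P(x)\ge\frac T{4\beta}.$$

On $X$ we have $P=\int_0^1(\mathbf 1_{P>t}-\mathbf 1_{-P>t})\,dt$. The sample points in $U$ are exactly those of $X$. So for some set $W$ of Step 4, the sum of $f\cdot\mathbf 1_W$ over the original sample has absolute value at least $T/(8\beta)$.

The function $\mathbf 1_W$ is the average of $1$ and $2\cdot\mathbf 1_W-1$. Thus one of the candidates in Step 4 has empirical correlation at least $1/(8\beta)$ with $f$, that is, empirical error at most $\frac12-1/(32M^4)$. By Claim 7, with probability at least $\frac23$ the output has true error at most $\frac12-1/(64M^4)$.

The algorithm uses only rational linear algebra and linear programming on inputs of size $\mathrm{poly}(M)$, and its hypothesis can be evaluated in time $\mathrm{poly}(M)$. Boosting completes the proof. ∎

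The degrees in Theorem 5 are $n^{1-\Omega(1)}$, so Theorem 6 applies to them. This proves Theorems 1 and 2.

We end with three remarks on scope. First, the exponent tends to 1 as $K$ or $k$ grows, and we obtain nothing for polynomially many threshold gates of unrestricted weight. Second, Claim 3 uses the integrality of the inputs, so the proof does not cover arbitrary points of $\mathbb R^n$. Third, learning all polynomial-size depth-3 $AC^0$ circuits in time $2^{o(n)}$ remains open. The best bound we know for that class is $2^{(1-c)n}$, with $c>0$ depending on the size exponent (Chen et al., 2026).
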